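# IN INFINITE-DIMENSIONAL BANACH SPACES, CONTINUOUS REGULAR FUNCTIONS CAN BE NOWHERE DIFFERENTIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Penot proved that a locally Lipschitzian regular function on an Asplund space is generically Fréchet differentiable. We show that every infinite-dimensional Banach space carries a continuous function which is regular in the sense of Clarke and Rockafellar and nowhere Gâteaux differentiable. It can be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0_+$. On an infinite-dimensional Hilbert space, both the function and its opposite can be regular.

*2020 Mathematics Subject Classification*: 46G05, 49J52, 26A27.

*Key words and phrases*: Asplund space, Clarke tangent cone, Nowhere differentiable function, Regular function.

## 1. Introduction

Ngai and Penot [9] established generic Fréchet differentiability on Asplund spaces for two classes of functions: approximately convex functions and regular functions. For the first class they assume only lower semicontinuity ([9, Thm 10]), since a local Lipschitz property follows. For the second class that property is an assumption ([9, Cor. 18]). Yet regularity has a standard meaning without it: the Clarke tangent cone to the epigraph equals the contingent cone ([4, Section 2.4], [10]). Our aim is to determine how far the Lipschitz assumption can be relaxed.

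The sharper results known to us concern the size of the exceptional set. For a continuous approximately convex function on an Asplund space, that set is cone small [5]. For a Lipschitzian regular function on a space with separable dual, it is $\Gamma$-null [8], and the points of Gâteaux nondifferentiability lie on countably many Lipschitz hypersurfaces [16]. All these functions are locally Lipschitzian. A theorem of Zajíček [15] covers lower semicontinuous functions, but concerns only their points of Fréchet subdifferentiability.

In finite dimensions the Lipschitz assumption can be dropped (Proposition 3). In contrast, on every infinite-dimensional Banach space we construct a continuous regular function without any point of Gâteaux differentiability (Theorem 10). Any modulus of continuity which does not already force the Lipschitz property is allowed. This identifies all Asplund spaces and all moduli for which the conclusion of Ngai and Penot holds (Corollary 11). We know of no earlier nowhere differentiable continuous regular function.

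The last section goes further in Hilbert spaces. If $f$ is locally Lipschitzian and both $f$ and $-f$ are regular, then $f$ is Gâteaux differentiable everywhere. We show that, on an infinite-dimensional Hilbert space, a Hölderian function with these two regularity properties may be differentiable nowhere (Theorem 14).

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $r^+:=\max(r,0)$. For a lower semicontinuous function $f:U\to\mathbb R$ on an open set $U$, put

$$f^D(x,v):=\liminf_{(t,w)\to(0_+,v)}\frac{f(x+tw)-f(x)}t,$$

$$f^\varepsilon(x,v):=\limsup_{(t,y,f(y))\to(0_+,x,f(x))}\ \inf_{w\in B(v,\varepsilon)}\frac{f(y+tw)-f(y)}t,\qquad f^C:=\sup_{\varepsilon>0}f^\varepsilon .$$

The epigraphs of $f^D(x,\cdot)$ and $f^C(x,\cdot)$ are the contingent cone and the Clarke tangent cone to the epigraph of $f$ at $(x,f(x))$. Both functions are lower semicontinuous in $v$, and $f^D\le f^C$. The set of continuous linear minorants of $f^C(x,\cdot)$ is denoted by $\partial^Cf(x)$.

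**Definition 1.** ([4], [10]). The function $f$ is *regular* if $f^C(x,v)=f^D(x,v)$ for all $x\in U$, $v\in X$.

This is the only notion of regularity used below; we do not consider the variants defined by Fréchet normals. The equality is automatic when $f^C(x,v)=-\infty$.

For locally Lipschitzian functions, $f^C(x,v)$ is the upper limit of $(f(y+tv)-f(y))/t$ as $(t,y)\to(0_+,x)$, and Definition 1 is the one used in [9]. Such regular functions are stable under finite sums and maxima ([4, Section 2.3]).

We call a locally Lipschitzian function *smooth* if, for each $x$, the preceding quotient converges to a linear function of $v$. Smooth functions are regular. Smoothness is preserved by algebraic operations and by composition with $C^1$ maps. A continuous convex or concave Gâteaux differentiable function is smooth ([4, Section 2.2]).

**Theorem 2.** ([9, Cor. 18]). *A locally Lipschitzian regular function on an open subset $U$ of an Asplund space is Fréchet differentiable on a dense $\mathcal G_\delta$-subset of $U$.*

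We first record two cases in which the Lipschitz assumption is superfluous. The arguments are classical.

**Proposition 3.** *Let $f:U\to\mathbb R$ be lower semicontinuous and regular. Then $f$ is generically Fréchet differentiable in each of the following cases:*

(a) *$X$ is Asplund and $\{x:\partial^Cf(x)\ne\emptyset\}$ is nonmeager in every nonempty open subset of $U$;*

(b) *$X=\mathbb R^n$.*

*Proof.* By Theorem 2, it is enough to show that $f$ is locally Lipschitzian on a dense open set.

(a) If $\partial^Cf(x)\neq\emptyset$, then $f^D(x,0)\ge0$. Hence $x$ belongs to one of the sets
$$A_m:=\{x: f(y)\ge f(x)-m\|y-x\|\ \ \forall y\in U\cap B(x,1/m)\}.$$
So every nonempty open subset of $U$ contains, for some $m$, an open ball of diameter less than $1/m$ in which $A_m$ is dense. By lower semicontinuity, the inequality defining $A_m$ holds for all $x,y$ in that ball.

(b) Let $\Sigma$ be the relatively closed set of points around which $f$ is not Lipschitzian. For $x\in\Sigma$ the epigraph has a limiting normal $(u,0)\ne0$ at $(x,f(x))$ ([11, Thm 9.13]). Thus $f^D(x,e)=f^C(x,e)=+\infty$ whenever $\langle u,e\rangle>0$. It follows that $\Sigma$ is covered by the measurable sets
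$$\Sigma_e:=\{x:\lim_{t\to0_+}(f(x+te)-f(x))/t=+\infty\},\qquad e=\pm e_1,\dots,\pm e_n.$$
A finite function of one variable has an infinite right derivative only on a null set ([12, Ch. IX, §4]). By Fubini's theorem, $\Sigma$ is null. ■

We turn to the tools for the constructions. If $\Delta\subset X^*$ is convex and weak* compact, and $q$ is strictly convex and weak* continuous on $\Delta$, then

$$x\mapsto\max_{p\in\Delta}\,(\langle p,x\rangle-q(p))\quad\text{is convex and smooth.}\tag{1}$$

Indeed, its subdifferential at $x$ consists of the unique maximizer. This is a familiar way of obtaining Gâteaux smoothness without Fréchet smoothness; see [2], [6] for related constructions.

**Lemma 4.** *Let $X$ be separable and infinite-dimensional, let $(y_n)_{n\ge1}$ be dense in $B$ and let $q(p):=\sum_n2^{-n-1}\langle p,y_n\rangle^2$. Given a finite-dimensional subspace $E$ and $\eta\in(0,1]$, set*
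$$\Psi(x)=\Psi_{E,\eta}(x):=\max\{\langle p,x\rangle-q(p):p\in B^*,\ \|p|_E\|\le\eta\}.$$
*Then $\Psi$ is convex, smooth, $1$-Lipschitzian, and $\eta$-Lipschitzian along $E$. Moreover $\Psi(0)=0$, $\Psi(x)\ge(\eta\|x\|-1/2)^+$, and*

$$\sup_{u\in B}\Psi(x+tu)=\Psi(x)+t\qquad\forall x\in X,\ t>0.\tag{2}$$

*Proof.* Since $0\le q\le1/2$ on $B^*$, only the inequality $\geq$ in (2) needs an argument. Let $p$ be the maximizer at $x$. As $X$ is infinite-dimensional, there is $p_n$ of norm one which agrees with $p$ on $E$ and at $x,y_1,\dots,y_n$. The left side of (2) is at least $\langle p,x\rangle+t-q(p_n)$, and $q(p_n)\to q(p)$. ■

The next lemma is an instance of the ordering principle of [3]; compare [14].

**Lemma 5.** *Let $F:X\to\mathbb R$ be continuous, let $K$ be a closed ball, and let $y\in X$, $\tau>0$, $r\in\mathbb R$. Suppose that for each $z\in y+[0,\tau]K$ there are arbitrarily small $t>0$ such that $F(z+tw)\le F(z)+rt$ for some $w\in K$. Then $F(y+\tau w)\le F(y)+r\tau$ for some $w\in K$.*

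*Proof.* The set of pairs $(t,z)$ with $t\in[0,\tau]$, $z\in y+tK$ and $F(z)\le F(y)+rt$ is closed and contains $(0,y)$. Order it by $(t,z)\preceq(t',z')$ if $t\le t'$ and $z'-z\in(t'-t)K$. Since $K$ is bounded, every chain converges, and its limit is an upper bound. Zorn's lemma gives a maximal pair $(t,z)$, and the assumption forces $t=\tau$. ■

A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$. Fix one satisfying

$$\lim_{t\to0_+}\omega(t)/t=+\infty.\tag{3}$$

For $k\ge1$ define inductively $\Lambda_k:=\sum_{i<k}L_i$ and $L_k:=k^2(1+\Lambda_k)$. Then choose $s_k>0$ successively so small that, with $a_k:=L_ks_k$,

$$L_kt\le2^{-k}\omega(t)\ \ \forall t\in[0,s_k],\qquad 4a_{k+1}\le a_k,\qquad 8(k+1)s_{k+1}\le ks_k.\tag{4}$$

Call a sequence of functions $g_k:X\to[0,a_k]$ *admissible* if $g_k$ is $L_k$-Lipschitzian and, for some $c>0$ independent of $k$, takes both values $0$ and $a_k$ on every ball of radius $cks_k$. We then write
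$$f:=\sum_{k\ge1}g_k,\qquad F_m:=\sum_{k<m}g_k.$$

**Lemma 6.** *The sum $f$ of an admissible sequence is bounded and continuous, and*

$$|f(x)-f(y)|\le\omega(\|x-y\|)\qquad\forall x,y\in X.\tag{5}$$

*For every $x\in X$ there is a dense $\mathcal G_\delta$-set of directions $v$ such that*

$$\limsup_{t\to0_+}|f(x+tv)-f(x)|/t=+\infty.\tag{6}$$

*Proof.* The series converges uniformly. By (4), $\min(a_k,L_kt)\le2^{-k}\omega(t)$ for all $t\geq 0$, which gives (5).

Put $r_k:=cks_k$, so that $r_k\to0$. Every ball of radius $r_k$ contains two points at which the values of $f$ differ by at least
$$a_k-a_k/3-2\Lambda_kr_k=2M_kr_k,\qquad M_k:=L_k/(3ck)-\Lambda_k\to+\infty.$$
Given $x,v\in X$ and $\varepsilon>0$, apply this to $B(x+tv,r_k)$ with $t:=r_k/\varepsilon$. We get $w\in B(v,\varepsilon)$ with $|f(x+tw)-f(x)|\ge\varepsilon M_kt$. Hence the open sets
$$\{w:\exists t\in(0,1/n),\ |f(x+tw)-f(x)|>nt\}$$
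are dense, and Baire's theorem applies. ■

Finally, we need a consequence of known structural results.

**Lemma 7.** *If $X$ is infinite-dimensional, then either $X$ has an infinite-dimensional separable quotient, or $X^*$ contains a weak\* null sequence which is not weakly null.*

*Proof.* If $X$ is reflexive, take its quotient by the preannihilator of an infinite-dimensional separable subspace of $X^*$. If $X^*$ contains $\ell_1$, use the fact that a space whose dual contains an unconditional basic sequence has an infinite-dimensional separable quotient ([7]; see also [1]). In the remaining case, Rosenthal's $\ell_1$ theorem yields a weakly Cauchy sequence in $X^*$ which does not converge weakly. Subtract its weak* limit. ■

## 3. Nowhere Differentiable Regular Functions

The main theorem will follow from two propositions, one for each case of Lemma 7. They share a mechanism. Wherever $g_k$ is positive, it can be decreased at a rate comparable to $L_k$, even at points where its Gâteaux derivative vanishes. If infinitely many terms are positive at $x$, this forces $f^C(x,\cdot)=-\infty$. Otherwise a regular partial sum touches $f$ from below at $x$, and we show that the remaining terms do not increase $f^C$. We begin with the simpler case.

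**Proposition 8.** *If $X^*$ contains a weak\* null sequence which is not weakly null, then there is an admissible sequence on $X$ whose sum is regular.*

*Proof.* Passing to a subsequence and rescaling, we get a weak* null sequence $(\xi_n)_{n\ge1}$ in $B^*$ and $x^{**}\in X^{**}$ with $\langle x^{**},\xi_n\rangle\ge1$ for all $n$. Define $T:X\to c_0$ by $Tx:=(\langle\xi_n,x\rangle)_n$, order $c_0$ coordinatewise, and put $C:=2\|x^{**}\|$. Then

$$\forall b\in c_0\quad\exists u\in X:\qquad Tu\ge b,\quad\|u\|\le C\|b\|.\tag{7}$$

Indeed, $\|\mu\|_1\le(C/2)\|T^*\mu\|$ for all $\mu\ge0$ in $\ell_1$. By separation, the closure of $T((C/2)B)-c_0^+$ contains the unit ball of $c_0$. Thus $b\le Tu_1+b_1$ with $\|u_1\|\le C\|b\|/2$ and $\|b_1\|\le\|b\|/2$. Iteration gives (7).

Let $\Delta_i:=\{\lambda\in\ell_1:\lambda\ge0,\ \|\lambda\|_1\le1,\ \lambda_n=0\ \forall n<i\}$, and for $b\in c_0$ set
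$$H_i(b):=\min_{\lambda\in\Delta_i}\Big(1+\langle\lambda,b\rangle-2\lambda_i+\sum_n2^{-n}\lambda_n^2\Big).$$
This function is concave, nondecreasing, $1$-Lipschitzian and, by (1), smooth. One has $H_i(b)\le\min(1,b_i-1/2)$. Moreover $H_i(b)=1$ if $b_i\ge2$ and $b_n\ge0$ for all $n>i$. Define
$$g_k(x):=a_k\sup_{i\ge k}H_i(Tx/s_k)^+.$$
Locally, only finitely many terms of this supremum are nonzero. So $g_k$ is regular and $L_k$-Lipschitzian, with values in $[0,a_k]$. Clearly,

$$g_k(y')\le g_k(y)\quad\text{if }\langle\xi_n,y'-y\rangle\le0\text{ for all }n\ge k.\tag{8}$$

We claim that for all $y\in X$ and $\tau>0$ there is $u\in X$ such that

$$Tu\ge0,\qquad\|u\|\le C\tau,\qquad g_k(y-u)\le(g_k(y)-L_k\tau/2)^+.\tag{9}$$

Put $b:=Ty/s_k$ and $\theta:=\tau/s_k$, and let $\chi_N$ be the indicator of $\{1,\dots,N\}$. Let $\lambda$ be the minimizer defining $H_i(b)$. For $N>i$, let $\lambda^N\in\Delta_i$ agree with $\lambda$ before $N$, vanish after $N$, and have sum one. Then $\lambda^N\to\lambda$ weak*, whence
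$$\limsup_NH_i(b-\theta\chi_N)\le H_i(b)-\theta.$$
Only finitely many $H_i(b)$ are positive. Hence, for some $N$, we have $H_i(b-\theta\chi_N)\le(H_i(b)-\theta/2)^+$ for all $i$. Applying (7) to $\tau\chi_N$ proves (9).

With $\tau=2s_k$, (9) gives a zero of $g_k$ in $B(y,2Cs_k)$. Next take $i\ge k$ such that $|b_n|\le1$ for $n\ge i$. By (7), there is $y'\in B(y,3Cs_k)$ with $(Ty')_i\ge2s_k$ and $(Ty')_n\ge0$ for $n>i$. Then $g_k(y')=a_k$. Thus $(g_k)$ is admissible.

Fix $x,v\in X$ and $\varepsilon>0$. For all large $m$, (7) provides $v_m\in B(v,\varepsilon/2)$ such that $Tv_m\le Tv$ and $\langle\xi_n,v_m\rangle\le0$ for $n\ge m$. If $Tw\le Tv_m$, then by (8), for all $y\in X$ and $t>0$,

$$f(y+tw)-f(y)\le F_m(y+tv)-F_m(y)+\sum_{k\ge m}\big(g_k(y+tw)-g_k(y)\big),\tag{10}$$

and every term of the last sum is nonpositive.

**Case 1.** $g_k(x)=0$ for all large $k$. For large $m$ we have $f\ge F_m$, with equality at $x$. Taking $w=v_m$ in (10), we obtain
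$$f^\varepsilon(x,v)\le F_m^C(x,v)=F_m^D(x,v)\le f^D(x,v).$$

**Case 2.** $g_j(x)>0$ for infinitely many $j$. Fix a large $m$ and such a $j\ge m$. Apply (9) to $g_j$ at $y+tv_m$ with $\tau:=\varepsilon t/(2C)$, and put $w:=v_m-u/t\in B(v,\varepsilon)$. For $y$ near $x$ and small $t$,
$$g_j(y+tw)\le g_j(y)-\varepsilon L_jt/(4C).$$
By (10), $f^\varepsilon(x,v)\le\Lambda_m\|v\|-\varepsilon L_j/(4C)$. Letting $j\to\infty$ gives $f^\varepsilon(x,v)=-\infty$.

In both cases $f^C(x,v)\le f^D(x,v)$. ■

In that proof, the order of $c_0$ prevents cancellation between the terms. In the next one, nested supports play this role.

**Proposition 9.** *If $X$ is separable and infinite-dimensional, then there is an admissible sequence on $X$ whose sum is regular.*

*Proof.* Let $(E_k)$ be an increasing sequence of finite-dimensional subspaces with dense union. Put $\delta_k:=12ks_k$, so that $8\delta_{k+1}\le\delta_k$. A *cell* $\alpha$ of level $k$ is given by a point $c_\alpha$ and a finite-dimensional subspace $E_\alpha\supset E_k$. We associate with it
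$$h_\alpha(x):=a_k\big(1-\Psi_{E_\alpha,1/k}((x-c_\alpha)/s_k)\big),\qquad Q_\alpha:=\{h_\alpha\ge0\},$$
and also call $Q_\alpha$ a cell.

By Lemma 4, $h_\alpha$ is concave, smooth, $L_k$-Lipschitzian, and $(L_k/k)$-Lipschitzian along $E_\alpha$. Its maximum is $h_\alpha(c_\alpha)=a_k$, and

$$\inf_{u\in B}h_\alpha(y+tu)=h_\alpha(y)-L_kt\qquad\forall y\in X,\ t>0.\tag{11}$$

The convex set $Q_\alpha$ lies in $B(c_\alpha,\delta_k/8)$, and its boundary is $\Gamma_\alpha:=\{h_\alpha=0\}$.

*Step 1: choice of the cells.* Suppose the cells of levels less than $k$ have been chosen, those of a same level being disjoint. Consider the points $z$ such that $B(z,3\delta_k)$ meets none of their boundaries. Let $Z_k$ be a maximal set of such points with mutual distances at least $5\delta_k$. We attach one cell $\alpha$ to each $z\in Z_k$.

Each earlier cell either misses $B(z,3\delta_k)$ or contains it in its interior. If none contains it, put $u_\alpha:=0$. Otherwise, let $\beta$ be the one of highest level $l$ containing it, called the *parent* of $\alpha$. By (11), choose $u_\alpha\in B$ with
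$$h_\beta(z+\delta_ku_\alpha)\le h_\beta(z)-3L_l\delta_k/4.$$
In both cases set $c_\alpha:=z+\delta_ku_\alpha$ and $E_\alpha:=E_k+\mathbb Ru_\alpha$.

If $\alpha$ has parent $\beta$ and $y\in Q_\alpha$, the Lipschitz property gives $h_\beta(y)-h_\beta(y-\delta_ku_\alpha)\le-L_l\delta_k/2$. By concavity,

$$h_\beta(y+tu_\alpha)\le h_\beta(y)-L_lt/2\qquad\forall y\in Q_\alpha,\ t>0.\tag{12}$$

Since $Q_\alpha\subset B(z,2\delta_k)$, it is at distance at least $\delta_k$ from the other cells of level $k$ and from all earlier boundaries. Let $g_k$ be the sum of the functions $h_\alpha^+$ of level $k$, which is also their supremum. It is regular and $L_k$-Lipschitzian, with values in $[0,a_k]$.

*Step 2: admissibility.* Given $y\in X$, we find $z'\in B(y,7\delta_k)$ such that $B(z',3\delta_k)$ meets no boundary of level less than $k$. If $z'=y$ fails, take $y'\in B(y,3\delta_k)$ on such a boundary $\Gamma_\beta$. A supporting functional of $Q_\beta$ at $y'$ yields $z'\in B(y',4\delta_k)$ with $d(z',Q_\beta)>3\delta_k$. The ball $B(z',3\delta_k)$ lies in $B(y',7\delta_k)$. It therefore misses the other earlier boundaries, which are at distance at least $\delta_{k-1}$ from $y'$.

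By maximality, $Z_k$ meets $B(z',5\delta_k)$. Thus $B(y,14\delta_k)$ contains a cell of level $k$, on which $g_k$ takes the values $0$ and $a_k$.

*Step 3: descent for the tails.* Fix $v\in\bigcup_kE_k$ and $\varepsilon\in(0,1)$. Take any $j$ so large that $v\in E_j$ and

$$(\Lambda_k+L_k/k)(\|v\|+1)\le\varepsilon L_k/32\qquad\forall k\ge j.\tag{13}$$

Let $R:=g_j+\dots+g_n$, where $n\ge j$. We claim that for every $y\in X$ and all small $t>0$ there is $w\in B(v,\varepsilon)$ with $R(y+tw)\le R(y)$, and even

$$R(y+tw)\le R(y)-\varepsilon L_jt/16\quad\text{if }g_j(y)>0.\tag{14}$$

The cells of levels $j,\dots,n$ containing $y$ form a chain, each lying in the interior of the preceding one. The other cells of these levels do not meet some neighborhood of $y$. If the chain is empty, take $w=v$. Otherwise let $\alpha$ be its last cell, of level $k$.

Suppose $h_\alpha(y)>0$. By (11), there is $w\in B(v,\varepsilon)$ with $h_\alpha(y+tw)\le h_\alpha(y+tv)-\varepsilon L_kt/2$. For small $t$,
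$$R(y+tw)-R(y)\le t\big(\Lambda_k(\|v\|+1)+(L_k/k)\|v\|-\varepsilon L_k/2\big)\le-\varepsilon L_jt/16.$$

Suppose $h_\alpha(y)=0$, and put $v':=v+(\varepsilon/2)u_\alpha\in E_\alpha$. By (11) and (13), there is $w\in B(v',\varepsilon/8)$ with
$$h_\alpha(y+tw)\le h_\alpha(y+tv')-\varepsilon L_kt/16\le0.$$
If the chain consists of $\alpha$ alone, then $R(y+tw)=R(y)=g_j(y)=0$ for small $t$. Otherwise the preceding cell $\beta$, of level $l\ge j$, is the parent of $\alpha$. By (12),
$$h_\beta(y+tw)-h_\beta(y)\le t\big(-\varepsilon L_l/4+(L_l/l)\|v\|+\varepsilon L_l/8\big).$$
The cells before $\beta$ contribute at most $\Lambda_l(\|v\|+1)t$ to the increment of $R$. By (13), that increment is at most $-\varepsilon L_jt/16$. The claim is proved.

Now apply Lemma 5 with $K=B(v,\varepsilon)$, and let $n\to\infty$. By uniform convergence, $R_j:=f-F_j$ satisfies

$$\inf_{w\in B(v,\varepsilon)}R_j(y+tw)\le R_j(y)\qquad\forall y\in X,\ t>0.\tag{15}$$

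If $g_j>0$ on $y+[0,t]B(v,\varepsilon)$, then (14) gives in the same way

$$\inf_{w\in B(v,\varepsilon)}R_j(y+tw)\le R_j(y)-\varepsilon L_jt/16.\tag{16}$$

*Step 4: regularity.* If $x$ lies in infinitely many cells, it is interior to all of them, so $g_j(x)>0$ for infinitely many $j$. For large such $j$, (13) and (16) give $f^\varepsilon(x,v)\le-\varepsilon L_j/32$. Hence $f^C(x,\cdot)=-\infty$ on $\bigcup_kE_k$, and on $X$ by lower semicontinuity.

Otherwise, for some $m$, the point $x$ lies in no cell of level at least $m$. Each $g_k$ with $k\ge m$ then vanishes near $x$. So, for each $j\ge m$, we have $f=F_m+R_j$ near $x$, and (15) gives
$$f^\varepsilon(x,v)\le F_m^C(x,v)+\Lambda_m\varepsilon.$$
Thus $f^C(x,\cdot)\le F_m^C(x,\cdot)$ on $\bigcup_kE_k$. This extends to $X$, since the left side is lower semicontinuous and the right side is continuous. Finally, $F_m^C(x,\cdot)=F_m^D(x,\cdot)\le f^D(x,\cdot)$, because $f\ge F_m$ with equality at $x$. ■

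**Theorem 10.** *Let $X$ be an infinite-dimensional Banach space and let $\omega$ be a modulus satisfying (3). There is a bounded continuous regular function $f:X\to\mathbb R$ which satisfies (5) and is nowhere Gâteaux differentiable. At every point, (6) holds for a dense $\mathcal G_\delta$-set of directions.*

*Proof.* By Lemmas 6 and 7 and Proposition 8, we may assume that there is a quotient map $Q$ from $X$ onto an infinite-dimensional separable space $Y$. Let $(g_k)$ and $f$ be given on $Y$ by Proposition 9. Since $Q$ maps open balls onto open balls of the same radius, $(g_k\circ Q)$ is admissible and
$$(f\circ Q)^C(x,v)\le f^C(Qx,Qv)=f^D(Qx,Qv)\le(f\circ Q)^D(x,v).$$
So $f\circ Q$ is regular, and Lemma 6 applies. ■

For instance, $f$ can be Hölderian of every order less than one. We can now state exactly how far Theorem 2 extends in terms of moduli.

**Corollary 11.** *For an Asplund space $X$ and an arbitrary modulus $\omega$, the following assertions are equivalent:*

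(a) *every continuous regular function on $X$ satisfying (5) is generically Fréchet differentiable;*

(b) *every such function has a point of Gâteaux differentiability;*

(c) *$X$ is finite-dimensional, or $\liminf_{t\to0_+}\omega(t)/t<+\infty$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 10. If the lower limit in (c) is finite, subdividing segments shows that every function satisfying (5) is Lipschitzian. Hence (c) implies (a) by Theorem 2 and Proposition 3(b). ■

## 4. An Extension to Two-Sided Regularity

The preceding constructions use convex corners, which are obstacles to the regularity of $-f$. In Hilbert spaces they can be avoided. For a continuous function $g$ on a metric space without isolated points, consider the local and global slopes
$$|\nabla g|(x):=\limsup_{y\to x}\frac{(g(x)-g(y))^+}{d(x,y)},\qquad\sigma_g(x):=\sup_{y\ne x}\frac{(g(x)-g(y))^+}{d(x,y)}.$$
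The function $\sigma_g$ is lower semicontinuous. The two slopes agree for convex functions. We shall construct a bounded smooth function $g$ such that they are comparable both for $g$ and for $-g$.

We first work on the unit sphere $S$ of the Hilbert space $H:=\mathbb R\times\ell_2$, with the distance of $H$.

**Lemma 12.** *There is an odd smooth function $G:H\setminus\{0\}\to[-1,1]$ with $G(1,0)=1$ whose restriction to $S$ is $4$-Lipschitzian and satisfies $\sigma_G\le12|\nabla G|$, the slopes being taken in $S$.*

*Proof.* Take $q$ and $\Psi:=\Psi_{\{0\},1}$ on $\ell_2$ from Lemma 4. For $z=(s,y)$ put
$$N(z):=\max_{\|p\|\le1}\big(\langle p,y\rangle+|s|(1-q(p))\big),\qquad G(z):=s/N(z).$$
Then $N$ is a norm with $\max(|s|,\|y\|)\le N(z)\le|s|+\|y\|$. In particular $1/\sqrt2\le N\le\sqrt2$ on $S$.

For $s\ne0$ one has $N(z)=|s|(1+\Psi(y/|s|))$, so $G$ is smooth there. It is also smooth where $s=0$, being the product of $s$ and a locally Lipschitzian function. For $z,z'\in S$,
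$$|G(z)-G(z')|\le\frac{|s-s'|+|N(z)-N(z')|}{N(z)}\le4\|z-z'\|.$$

The function $G$ is constant on open rays from the origin, and for $z\in S$, $z'\ne0$,
$$\big\|z'/\|z'\|-z\big\|\le\|z'\|^{-1/2}\|z'-z\|.$$
So the local slope at $z\in S$ may be computed in $H$.

**Case 1.** $\gamma:=G(z)\le0$. The function $(G-\gamma)N=s-\gamma N$ is convex and vanishes at $z$. For $z'\in S$ with $G(z')<\gamma$, and $z_t:=z+t(z'-z)$ with small $t>0$, it follows that
$$G(z_t)-\gamma\le t\,(G(z')-\gamma)\,N(z')/N(z_t).$$
Since $N(z')/N(z)\ge1/2$, we get $|\nabla G|(z)\ge\sigma_G(z)/2$.

**Case 2.** $s>0$. By (2), $\sup_{\|u\|\le1}N(s,y+tu)=N(z)+t$, so $|\nabla G|(z)\ge s/N(z)^2$. Also $G(s-t,y)\le(s-t)/(N(z)-t)$ for $0<t<s$, so $|\nabla G|(z)\ge(N(z)-s)/N(z)^2$. Averaging these bounds gives
$$|\nabla G|(z)\ge1/(2N(z))\ge1/3\ge\sigma_G(z)/12.\qquad■$$

To pass from the sphere to a linear space, we use the parallel transport map. For compact Lie groups it is known to be a Riemannian submersion (see [13]), and we adapt that argument.

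**Lemma 13.** *There are a separable Hilbert space $W$ and a $1$-Lipschitzian $C^1$ map $P:W\to S$ with the following property: for all $A\in W$ and $z\in S$, there is $\tilde A\in W$ such that $P(\tilde A)=z$ and $\|\tilde A-A\|\le3\|z-P(A)\|$.*

*Proof.* Let $\mathfrak g$ be the space of skew-adjoint Hilbert–Schmidt operators on $H$, and let $W:=L^2([0,1],\mathfrak g)$. For $A\in W$, let $U_A$ solve $U'=AU$, $U(0)=I$. Each $U_A(t)$ is orthogonal. Fix $e\in S$ and put $P(A):=U_A(1)e$.

Successive approximations express $P$ as a series of continuous homogeneous polynomials, the $n$-th having norm at most $1/n!$. Hence $P$ is of class $C^1$. The identity $(U_A^*U_{\tilde A})'=U_A^*(\tilde A-A)U_{\tilde A}$ shows that $P$ is $1$-Lipschitzian.

Let $\theta$ be the angle between $P(A)$ and $z$, so that $\theta\le(\pi/2)\|z-P(A)\|$. There is a generator $J\in\mathfrak g$ of a plane rotation with $\exp(J)e=U_A(1)^{-1}z$ and $\|J\|=\sqrt2\,\theta$. For $\tilde A:=A+U_AJU_A^*$ one has $U_{\tilde A}(t)=U_A(t)\exp(tJ)$. Thus $P(\tilde A)=z$ and $\|\tilde A-A\|=\sqrt2\,\theta\le3\|z-P(A)\|$. ■

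**Theorem 14.** *If $X$ is an infinite-dimensional Hilbert space and $\omega$ is a modulus satisfying (3), the function $f$ of Theorem 10 can be chosen so that both $f$ and $-f$ are regular.*

*Proof.* The function $g:=G\circ P$ is smooth and $4$-Lipschitzian on $W$, and takes the values $1$ and $-1$ on every ball of radius $6$. By Lemmas 12 and 13,
$$\sigma_g(A)\le\sigma_G(P(A))\le12|\nabla G|(P(A))\le36|\nabla g|(A).$$
As $G$ is odd, the same bound holds for $-g$. Hence the functions
$$\varphi_k(A):=\frac{a_k}2\Big(1+g\Big(\frac A{2s_k}\Big)\Big)$$
satisfy

$$\sigma_{\varphi_k}\le36|\nabla\varphi_k|,\qquad\sigma_{-\varphi_k}\le36|\nabla(-\varphi_k)|.\tag{17}$$

By the quotient argument in the proof of Theorem 10, we may suppose that $X=\ell_2(W)$. The functions $g_k(x):=\varphi_k(x_k)$ form an admissible sequence, so Lemma 6 applies to their sum $f$. We prove that $f$ is regular. The same argument, applied to the functions $-\varphi_k$, proves that $-f$ is regular.

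Fix $x\in X$ and put $\sigma_k:=\sigma_{\varphi_k}(x_k)$. For finitely supported $v$, smoothness of the $\varphi_k$ gives a finite limit
$$d(v):=\lim_{(t,y)\to(0_+,x)}\frac{f(y+tv)-f(y)}t,$$
and $f^C(x,v)\le d(v)$.

**Case 1.** $\sigma:=(\sum_k\sigma_k^2)^{1/2}<\infty$. By the Cauchy–Schwarz inequality, $f(y)\ge f(x)-\sigma\|y-x\|$ for all $y$. Let $v_0\in X$ and let $v$ be finitely supported. Splitting the increment from $x$ to $x+tw$ at the point $x+t(w-v)$, we obtain
$$f^D(x,v_0)\ge d(v)-\sigma\|v_0-v\|\ge f^C(x,v)-\sigma\|v_0-v\|.$$
Let $v\to v_0$. Lower semicontinuity of $f^C(x,\cdot)$ gives $f^D(x,v_0)\ge f^C(x,v_0)$.

**Case 2.** $\sum_k\sigma_k^2=\infty$. Let $v$ be finitely supported and let $\varepsilon,M>0$. Choose a finite set $I$ disjoint from the support of $v$, and numbers $\mu_k\in(0,\sigma_k/36)$ for $k\in I$, such that $\mu:=(\sum_{k\in I}\mu_k^2)^{1/2}\ge M$.

By (17) and lower semicontinuity of the global slope, $|\nabla\varphi_k|>\mu_k$ near $x_k$. For $y$ near $x$ and small $t>0$, Lemma 5 therefore gives $u_k\in W$, $k\in I$, with
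$$\|u_k\|\le\varepsilon\mu_k/\mu,\qquad\varphi_k(y_k+tu_k)\le\varphi_k(y_k)-t\varepsilon\mu_k^2/\mu.$$
Put $u_k:=0$ for $k\notin I$. Then $\|u\|\le\varepsilon$ and
$$f(y+t(v+u))-f(y)\le f(y+tv)-f(y)-t\varepsilon\mu.$$
Thus $f^\varepsilon(x,v)\le d(v)-\varepsilon M$. Since $M$ and $\varepsilon$ are arbitrary, $f^C(x,v)=-\infty$. By density and lower semicontinuity, $f^C(x,\cdot)=-\infty$ on $X$, which completes the proof. ■

We do not know whether Theorem 14 holds in every infinite-dimensional Banach space.

## References

1. S. A. Argyros, P. Dodos and V. Kanellopoulos, Unconditional families in Banach spaces, *Math. Ann.*, **341** (2008), 15-38.
2. J. M. Borwein and M. Fabian, On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, *Canad. J. Math.*, **45** (1993), 1121-1134.
3. H. Brézis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.*, **21** (1976), 355-364.
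4. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
5. M. Cúth, M. Rmoutil and M. Zelený, On separable determination of σ-P-porous sets in Banach spaces, *Topology Appl.*, **180** (2015), 64-84.
6. R. Deville, G. Godefroy, D. E. G. Hare and V. Zizler, Differentiability of convex functions and the convex point of continuity property in Banach spaces, *Israel J. Math.*, **59** (1987), 245-255.
7. J. Hagler and W. B. Johnson, On Banach spaces whose dual balls are not weak\* sequentially compact, *Israel J. Math.*, **28** (1977), 325-330.
8. J. Lindenstrauss and D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, *Ann. of Math.*, **157** (2003), 257-288.
9. H. V. Ngai and J.-P. Penot, In Asplund spaces, approximately convex functions and regular functions are generically differentiable, *Taiwanese J. Math.*, **12** (2008), 1477-1492.
10. R. T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.*, **39** (1979), 331-355.
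11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
12. S. Saks, *Theory of the Integral*, 2nd ed., Monografie Matematyczne 7, Warsaw, 1937.
13. C.-L. Terng and G. Thorbergsson, Submanifold geometry in symmetric spaces, *J. Differential Geom.*, **42** (1995), 665-718.
14. J. S. Treiman, Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, *Nonlinear Anal.*, **7** (1983), 771-783.
15. L. Zajíček, Fréchet differentiability, strict differentiability and subdifferentiability, *Czech. Math. J.*, **41** (1991), 471-489.
16. L. Zajíček, Singular points of order $k$ of Clarke regular and arbitrary functions, *Comment. Math. Univ. Carolin.*, **53** (2012), 51-63.
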